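# Distributed Estimation of Gaussian Correlations: The Minimax Risk to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold the two parts of an unlimited supply of i.i.d. Gaussian vectors, and communicate $k$ bits on average so that Bob can estimate the correlations between the parts. Put $N=2k\ln 2$. For a single correlation, the estimator of Hadar and Shayevitz has worst-case mean squared error $(1+o(1))/N$, and Hadar, Liu, Polyanskiy and Shayevitz proved that interaction cannot improve this leading term. We show that interaction nevertheless reduces the minimax risk, and we find by how much. The reciprocal of the minimax risk is $N+2\sqrt N-\ln N+O(1)$ for one-way protocols, and $N+2\sqrt{2N}+o(\sqrt N)$ for interactive ones. The first formula determines the one-way communication complexity to within a constant number of bits. We also find the first two terms of the minimax risk in both models for vectors of any fixed dimensions, with arbitrary nonsingular marginal correlation matrices.

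## 1 Introduction and Main Results

Correlations between measurements taken at different sites cannot be learned at either site alone. When samples are plentiful, the accuracy is limited only by communication, and the basic question is how many bits a given accuracy requires.

We study this question in the model of Hadar and Shayevitz [1]. Alice observes $X_1,X_2,\dots\in\mathbb R^{d_X}$ and Bob observes $Y_1,Y_2,\dots\in\mathbb R^{d_Y}$. The pairs are i.i.d., centered and jointly Gaussian. The marginal covariances $\Sigma_X,\Sigma_Y$ are known and nonsingular, with unit diagonals. After $k$ bits of communication on average, Bob estimates $\Theta=\mathbb E XY^T$. The minimax risk is
$$\inf_{\text{protocols}}\ \sup_\Theta\ \mathbb E\|\hat\Theta-\Theta\|_F^2 .$$
We denote it by $R_k^{\to}$ when only Alice speaks, and by $R_k^{\leftrightarrow}$ when any number of rounds is allowed. Throughout, $N=2k\ln2$.

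In the scalar case, Theorem 1 of [1] gives an unbiased estimator of the correlation $\rho$ with variance $(1-\rho^2+o(1))/N$. Hadar, Liu, Polyanskiy and Shayevitz [2] then proved that both minimax risks are $(1+o(1))/N$. At this precision the two models look the same, and the number of bits needed for root mean squared error $\varepsilon$ is known up to $o(\varepsilon^{-2})$.

In Section 2 we reduce this uncertainty to $O(1)$ for one-way protocols. Theorem 1 shows that
$$1/R_k^{\to}=N+2\sqrt N-\ln N+O(1).$$
Equivalently, the number of bits needed for worst-case root mean squared error $\varepsilon$ is
$$\frac{\varepsilon^{-2}-2\varepsilon^{-1}}{2\ln 2}+\log_2\frac1\varepsilon+O(1). \tag{1}$$
The bound is attained by adding $1$ to the denominator of the max estimator of [1]. The work lies in the converse, which must exclude codes that use Bob's samples as side information.

Section 3 treats vectors. For $d_Y=1$, Theorem 4 of [1] gives a bound whose worst case is $(d_X^2+o(1))/N$. Our Theorem 2 shows that in all dimensions
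$$R_k^{\to}=\frac{d_Y\,(\operatorname{tr}\Sigma_X^{1/2})^2}{(\sqrt N+d_X)^2}+O\Big(\frac{\ln N}{N^2}\Big).$$
Here $\operatorname{tr}\Sigma_X^{1/2}<d_X$ unless $\Sigma_X$ is the identity, so even the leading constant of [1] improves.

In Section 4 we allow interaction. Theorem 3 gives the first two terms of $R_k^{\leftrightarrow}$ in all dimensions. In the scalar case it reads
$$1/R_k^{\leftrightarrow}=N+2\sqrt{2N}+o(\sqrt N).$$
Thus one-way protocols are strictly suboptimal for all large $k$. Interaction saves $(\sqrt2-1+o(1))/(\varepsilon\ln2)$ bits relative to (1), and a single reply of $O(\log k)$ bits from Bob obtains the whole saving.

### 1.1 Related Work

Estimation from compressed data was studied by Zhang and Berger [3] and by Han and Amari [4]. The work closest to ours is [1, 2]. Besides the leading minimax term, [2] places the local risk at $\rho$ between $(1-|\rho|)^2/N$ and $(1-\rho^2)^2/N$, to first order. The second-order minimax term depends on the curvature of the local risk at zero, which these bounds do not determine.

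Sahasranand and Tyagi [5] considered a vector and a scalar. Rahmani, Yassaee and Aref [6] obtained rates up to logarithmic factors for covariance matrices. They showed that interaction helps when the dimensions are unbalanced, and noted that the estimation lower bound of [5] therefore fails for interactive protocols. Liu [7] found a gain from interaction in nonparametric estimation. Tyagi, Viswanath and Watanabe [8] found a second-order gain in the different problem of data exchange.

Several of our tools are borrowed. Selecting a rare sample is the idea of [1]. Binning its index in the manner of Wyner and Ziv [9], after a pilot estimate, is from [2]. Shrinking to a constant risk follows Hodges and Lehmann [10], and second-order minimax theory goes back to Levit [11]. The one-way converse uses semigroup interpolation [12]. The interactive converse combines projections of the score as in [4], the conditioning used in two-way source coding [13], and the doubling argument of Geng and Nair [14]. Doubling is also used in [6], for a different inequality.

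### 1.2 Notations and preliminaries

Information is measured in nats. Implied constants may depend on $\Sigma_X,\Sigma_Y$, but not on the unknown correlations. A probability is *negligible* if it decays faster than every power of $1/N$. We write $Q$ for the standard normal tail and $s(t)=\mathbb E(Z\mid Z>t)$ for $Z\sim\mathcal N(0,1)$. Recall that $s(t)\le t+1/t$ for $t>0$.

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $\Sigma_X$ and $\Sigma_Y$. Whitening in the eigenbases, we assume from now on that $X$ and $Y$ are standard. The parameter becomes $C=(c_{ij})=\mathbb EXY^T$, with $\|C\|_{\rm op}\le1$, and the loss becomes
$$\sum_{i,j}w_{ij}(\hat c_{ij}-c_{ij})^2,\qquad w_{ij}=\lambda_i\mu_j .$$
The rows and columns of $C$ are $C_{i\cdot}$ and $C_{\cdot j}$, and $E^{ij}$ is the matrix unit. Final estimates are clipped to $[-1,1]$, which cannot increase the loss.

A protocol may use shared randomness $\omega$, which includes any private coins. The past bits and $\omega$ determine whether it stops and who speaks next, so transcripts are prefix-free, as in [1]. The expected length must be at most $k$ for every $C$. Our constructions are deterministic and never exceed $k$ bits. In lower bounds we may assume bounded length and a finite number $n$ of samples (Appendix A.1). These samples form the rows of matrices $\mathbf X,\mathbf Y$.

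Let $\mathrm I(C;M)$ be the Fisher information of Bob's observations in the direction $M$. We use the van Trees inequality in the following form [15]. If $\pi$ is a prior density and $M(C)$ is a smooth matrix field such that $\pi M$ is continuously differentiable and vanishes on the boundary of the parameter set, then
$$(\mathbb E M_{ij})^2\le \mathbb E(\hat c_{ij}-c_{ij})^2\cdot\mathbb E\Big[\mathrm I(C;M)+\Big(\frac{\operatorname{div}(\pi M)}{\pi}\Big)^2\Big]. \tag{2}$$

## 2 Estimating a single correlation

### 2.1 Shrunken max estimator

As in [1], Alice sends the index $J$ of the largest of her first $2^{\lfloor k\rfloor}$ samples. Bob now outputs
$$\hat\rho=\frac{Y_J}{\mathbb EX_J+1}.$$

**Theorem 1.** *For $d_X=d_Y=1$,*
$$1/R_k^{\to}=N+2\sqrt N-\ln N+O(1),$$
*and the estimator $\hat\rho$ attains this expansion.*

*Proof of the upper bound on the risk.* The moments of a Gaussian maximum satisfy $(\mathbb EX_J)^2=N-\ln N+O(1)$ and $\operatorname{Var}X_J=O(1/N)$ [16]. Since $Y_J=\rho X_J+\sqrt{1-\rho^2}Z$ with $Z$ independent of $X_J$,
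$$\mathbb E(\hat\rho-\rho)^2=\frac{\rho^2\operatorname{Var}X_J+(1-\rho^2)+\rho^2}{(\mathbb EX_J+1)^2}=\frac{1+O(1/N)}{N+2\sqrt N-\ln N+O(1)}.\qquad\square$$

### 2.2 The information in one message

We allow vectors in this subsection, for later use. Condition on $\omega$ and on Alice's message. Their law does not depend on $C$, so this leaves any prior unchanged. Now $\mathbf X$ follows the standard Gaussian measure $\gamma$ conditioned on a set $S$. Write $\gamma(S)=e^{-H}$. By Kraft's inequality, the average of $H$ over $\omega$ and the message is at most $N/2$.

For $0<r<1$ and an independent standard Gaussian matrix $\mathbf Z$, let
$$T_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}\,\mathbf Z),\qquad f_r=T_r\mathbf 1_S,\qquad \mathbf X_r=r\mathbf X+\sqrt{1-r^2}\,\mathbf Z .$$
Then $\mathbf X_r$ has density $e^Hf_r$ with respect to $\gamma$. With $\nabla_i$ the gradient in the $i$th column, define
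$$A_i(r)=r^{-2}\,\mathbb E\|\nabla_i\ln f_r(\mathbf X_r)\|^2,\qquad A=\sum_iA_i .$$
For $0<|\rho|<1$, let $\xi$ be a random variable with density $\frac{2\rho^2}{(1-\rho^2)r^3}$ on $(|\rho|,1)$. Thus
$$\Pr(\xi\le r\mid\rho)=\frac{(1-\rho^2/r^2)_+}{1-\rho^2},\qquad \Pr(\xi>r\mid\rho)\le\frac{\rho^2}{1-\rho^2}\cdot\frac{1-r^2}{r^2}. \tag{3}$$

The functions $A_i$ control the Fisher information at all correlations simultaneously.

**Lemma 1.**

1. *Each $A_i$ is nondecreasing.*
2. *$\int_0^r2tA(t)\,dt=2H+2\,\mathbb E\ln f_r(\mathbf X_r)\le2H$.*
3. *If $\|C\|_{\rm op}\le\rho$ and $0<\rho<1$, then, conditionally on the message,*
$$\mathrm I(C;E^{ij})\le[(I-C^TC)^{-1}]_{jj}\ \mathbb E[A_i(\xi)\mid\rho].$$

*Proof.* See Appendix A.2. $\square$

We will use the following consequence of the layer-cake formula. If $\Pr(\xi>r)\le c(1-r^2)$ for all $r\in(0,1)$, then
$$\mathbb EF(\xi)\le c\int_0^12tF(t)\,dt\quad\text{for every nondecreasing }F\ge0. \tag{4}$$

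The next lemma supplies the logarithmic term.

**Lemma 2.** *For $0<r<1$,*
$$\Delta_r:=2H-\int_0^12t\min\{A(t),A(r)\}\,dt\ \ge\ (1-r^2)\ln(1+H)-5 .$$

*Proof.* We may assume $H>0$. Put $u=-\ln f_r(\mathbf X_r)$. Lemma 1 gives $\Delta_r=2\mathbb Eu-(1-r^2)A(r)$. Also,
$$\frac{\sqrt{1-r^2}}{r}\nabla\ln f_r(x)=\mathbb E\big[\mathbf Z\mid rx+\sqrt{1-r^2}\,\mathbf Z\in S\big].$$
Among events of a given probability, a half-space maximizes the conditional mean of a linear functional. Hence at $x=\mathbf X_r$ this vector has norm at most $s(t)$, where $Q(t)=e^{-u}$.

We claim that $s(t)^2\le2u-\ln(1+u)+4$. For $t<1$ this follows from $s(t)\le2$. For $t\ge1$ we have $s(t)^2\le t^2+3$ and $u\ge t^2/2+\ln t$. Since $2u-\ln(1+u)$ is increasing, it is then at least $t^2-\ln2$, which proves the claim. Consequently
$$\Delta_r\ge\mathbb E\ln(1+u)-4 .$$

Monotonicity of $A$ gives $\int_0^r2tA(t)\,dt\le2r^2H$, so $\mathbb Eu\ge(1-r^2)H$. Because $\mathbf X_r$ has density $e^Hf_r$, we also have $\Pr(u>H+x)\le e^{-x}$. Thus $\mathbb E\min\{u,H\}\ge(1-r^2)H-1$. By concavity,
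$$\mathbb E\ln(1+u)\ge\frac{\ln(1+H)}{H}\,\mathbb E\min\{u,H\}\ge(1-r^2)\ln(1+H)-1.\qquad\square$$

### 2.3 Proof of the lower bound in Theorem 1

Let $\nu=\sqrt N$, and take $\pi(\rho)\propto(1-\rho^2)^{\nu/2-1}$ and $M=1-\rho^2$. Then $\mathbb E\rho^2=1/(\nu+1)$ and $(\pi M)'/\pi=-\nu\rho$. Let a tilde indicate that $\rho$ is drawn from the density proportional to $\pi M$. By (2) and Lemma 1, the Bayes risk given the message is at least
$$\frac{\nu}{\nu+1}\cdot\frac1{\tilde{\mathbb E}A(\xi)+\nu}. \tag{5}$$

The distribution function in (3) is nonincreasing in $|\rho|$. For $\nu\ge2$, the tilted law of $|\rho|$ is stochastically smaller than its law under the density $\frac34(1-\rho^2)$. Therefore
$$\widetilde{\Pr}(\xi\le r)\ge\frac34\int_{-r}^r(1-\rho^2/r^2)\,d\rho=r\ge r^2,$$
and (4) applies with $c=1$.

Now fix $r^2=1/\ln N$. Since $\tilde{\mathbb E}[\rho^2/(1-\rho^2)]=1/\nu$, the density of $\xi$ at any $t\ge r$ is at most $2/(\nu t^3)\le2t\,r^2$ for large $N$. Apply (4) to $\min\{A,A(r)\}$, and this density bound to $(A-A(r))_+$. The integral of the latter function against $2t\,dt$ is at most $\Delta_r$. By Lemma 2,
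$$\tilde{\mathbb E}A(\xi)+\nu\le2H-(1-r^2)\Delta_r+\nu\le g(H),$$
where
$$g(H)=2H-(1-r^2)^2\ln(1+H)+5+\nu .$$

It remains to average over messages. We have $1\le g'\le2$ and $0\le g''\le(1+H)^{-2}$, so for large $N$ the function $1/g$ is convex on $[N/8,\infty)$. On $[0,N/8]$ it is at least $3/N$, while its tangent at $N/2$ is at most $(2+o(1))/N$. Hence $1/g$ lies above this decreasing tangent everywhere, and its average is at least $1/g(N/2)$. By (5),
$$1/R_k^{\to}\le(1+1/\nu)\,g(N/2)=N+2\sqrt N-\ln N+O(1).\qquad\square$$

## 3 Estimating multiple correlations

### 3.1 Row estimator

We replace the stopping sets of [1] by small balls, so that no sample values need to be described. We also include a binning option, which is used only in Section 4.

A *query of row $i$* has parameters $0\le\ell\le a$, known to both parties, and a unit vector $v\in\mathbb R^{d_Y}$ known to Bob. Each query uses fresh samples. Alice finds the first index $J$ with $\|X_J-ae_i\|\le1/N$. The samples are divided into blocks of length $\lceil e^{\ell^2/2}\rceil$, and she names the block containing $J$ among the first $\lceil N^{d_X+1}e^{(a^2-\ell^2)/2}\rceil$ blocks. If $J$ comes later, she names an arbitrary block. Bob selects the first sample in that block with $v^TY>\ell+\ln N$, or the first sample of the block if none qualifies. His *answer* is the selected sample divided by $a$.

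**Lemma 3.** *A query costs $(a^2-\ell^2)/(2\ln2)+O(\log N)$ bits. Suppose that $a=\Theta(\sqrt N)$, and that either $\ell=0$ or $a\langle C_{i\cdot},v\rangle\ge\ell+2\ln N$. Then, except with negligible probability, the answer is*
$$C_{i\cdot}+Z/a+O(N^{-3/2}),$$
*where $Z\sim\mathcal N(0,I-C^TC)$ is independent of earlier queries.*

*Proof.* The cost is immediate. By symmetry of the ball, its probability is at least $e^{-a^2/2}\Pr(\|X\|\le1/N)=\Omega(N^{-d_X}e^{-a^2/2})$. Hence $J$ falls beyond the last block with probability $e^{-\Omega(N)}$.

Put $Z=Y_J-C^TX_J$. It has the stated law, and it remains to show that Bob selects $J$. For $\ell=0$ the blocks are singletons. Otherwise $Y_J$ fails his test with probability at most $Q(\ln N-1/N)$. Given $J$, each earlier sample is conditioned only on missing the ball, an event of probability at least $1/2$. So some earlier sample in the block passes with probability at most
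$$2e^{\ell^2/2}Q(\ell+\ln N)\le e^{-(\ln N)^2/2}.\qquad\square$$

Our estimators are bounded Lipschitz functions of the answers and have risk $O(1/N)$. We may therefore compute with the ideal answers $C_{i\cdot}+Z/a$, at a cost of $O(N^{-2})$ in risk. To pay for all logarithmic overheads we use $N'=N-K\ln N$, with $K$ a sufficiently large constant.

Let
$$\tau=\operatorname{tr}\Sigma_X^{1/2},\qquad\eta=\frac{\tau}{\sqrt{N'}+d_X},\qquad a_i^2=N'\,\frac{\sqrt{\lambda_i}-\eta}{\tau-d_X\eta}.$$
Alice queries each row $i$ with $a=a_i$ and $\ell=0$. Bob multiplies the $i$th answer by $1-\eta/\sqrt{\lambda_i}$.

**Theorem 2.** *For all $d_X,d_Y,\Sigma_X,\Sigma_Y$,*
$$R_k^{\to}=\frac{d_Y\,\tau^2}{(\sqrt N+d_X)^2}+O\Big(\frac{\ln N}{N^2}\Big),$$
*and the row estimator attains this expansion.*

**Remark 1.** If $\eta$ is replaced by $0$, the risk at $\Theta$ is $(\tau^2\operatorname{tr}\operatorname{Cov}(Y\mid X)+o(1))/N$, in the original coordinates. For $d_Y=1$ this is at most the bound $(d_X^2\min_i(1-\Theta_i^2)+o(1))/N$ of [1, Theorem 4] at every parameter value.

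### 3.2 Proof of Theorem 2

*Upper bound.* The budget is met because $\sum_ia_i^2=N'$. Moreover,
$$\sum_i\frac{(\sqrt{\lambda_i}-\eta)^2}{a_i^2}=\frac{(\tau-d_X\eta)^2}{N'}=\eta^2 .$$
Adding variance and squared bias, the ideal risk is
$$\sum_j\mu_j\big[\eta^2(1-\|C_{\cdot j}\|^2)+\eta^2\|C_{\cdot j}\|^2\big]=d_Y\eta^2$$
for every $C$, as required.

*The prior.* Let $h=1/(2\sqrt{d_Xd_Y})$. For $\sigma^2=\Theta(N^{-1/2})$, let $\pi_\sigma(c)\propto(1-c^2/h^2)_+^m$, where $\sigma^2=h^2/(2m+3)$. Beta integrals give
$$\mathbb Ec^2=\sigma^2,\qquad \mathbb E\big[(\ln\pi_\sigma)'\big]^2=\frac{m(2m+1)}{(m-1)h^2}=\sigma^{-2}+O(1), \tag{6}$$
$$\mathbb Ec^8=O(\sigma^8),\qquad\mathbb E\big[(\ln\pi_\sigma)'\big]^4=O(\sigma^{-4}). \tag{7}$$

Let $C_0$ have i.i.d. entries of this kind with variance $N^{-1/2}$. In high dimension this law has too little mass near zero for (4), so we mix in smaller scales. Take $C=2^{-L}C_0$, where $L$ is independent of $C_0$ and
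$$\Pr(L=l)=100\,d_Xd_Y\,4^{-l}N^{-1/2}\qquad\text{for }1\le l\le l_*:=\lceil\log_4\sqrt N\rceil .$$
The remaining mass is at $L=0$. Fisher information is convex, so the resulting prior $\pi$ satisfies
$$\mathbb E(\partial_{ij}\ln\pi)^2\le(\sqrt N+O(1))\,\mathbb E4^L=\sqrt N+O(\ln N). \tag{8}$$

*The averaged information.* Fix $j$. Put $\rho=\|C\|_F\le1/2$ and $\chi=[(I-C^TC)^{-1}]_{jj}\in[1,4/3]$. Expanding the inverse gives
$$\mathbb E\chi\le1+d_XN^{-1/2}+O(1/N).$$
Let a tilde now refer to the prior reweighted by $\chi$. Write $\beta=\mathbb E\|C_0\|_F^2=d_Xd_YN^{-1/2}$.

The event $\|C_0\|_F^2\le2\beta$ has probability at least $1/2$. Reweighting multiplies probabilities by at least $3/4$. By (3), $\Pr(\xi\le r\mid\rho)\ge1/2$ when $\rho^2\le r^2/2$. Therefore
$$\widetilde{\Pr}(\xi\le r)\ge\tfrac3{16}\Pr\big(4^{-L}\le r^2/(4\beta)\big). \tag{9}$$
Let $r_0^2=4\beta\,4^{-l_*}=O(1/N)$. We check that $\widetilde{\Pr}(\xi>r)\le1-r^2$ for every $r\ge r_0$.

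- If $r_0^2\le r^2<4\beta$, choose $l\in\{1,\dots,l_*\}$ with $4^{-l}\le r^2/(4\beta)<4^{1-l}$. The right side of (9) is at least $\frac3{16}\cdot\frac{100}{16}r^2\ge r^2$.
- If $4\beta\le r^2\le3/16$, the right side of (9) equals $3/16$.
- If $r^2>3/16$, use the second part of (3) and $\tilde{\mathbb E}[\rho^2/(1-\rho^2)]=O(N^{-1/2})$.

For $r<r_0$ we bound the probability by $1$. Thus (4) applies with $c=1/(1-r_0^2)$, and Lemma 1 gives
$$\sum_i\mathbb E\,\mathrm I(C;E^{ij})\le\mathbb E\chi\cdot\tilde{\mathbb E}A(\xi)\le2H\big(1+d_XN^{-1/2}+O(1/N)\big).$$

*Conclusion.* Apply (2) with $M=E^{ij}$, then Cauchy–Schwarz over $i$, and use (8). Given the message,
$$\sum_i\lambda_i\,\mathbb E(\hat c_{ij}-c_{ij})^2\ge\frac{\tau^2}{2H(1+d_XN^{-1/2}+O(1/N))+d_X\sqrt N+O(\ln N)} .$$
By Jensen's inequality, the average over messages is at least $\tau^2/(N+2d_X\sqrt N+O(\ln N))$. Multiply by $\mu_j$ and use $\sum_j\mu_j=d_Y$. $\square$

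## 4 Estimating with interaction

### 4.1 Two-stage estimator

With interaction, the parties can also query columns by exchanging roles. Give a fraction $s_i$ of the budget to row $i$ and a fraction $t_j$ to column $j$, where $(s,t)$ attains
$$V=\min\Big\{\sum_{i,j}\frac{w_{ij}}{s_i+t_j}\ :\ s_i,t_j\ge0,\ \ \sum_is_i+\sum_jt_j=1\Big\}. \tag{10}$$
The numbers $b_{ij}=s_i+t_j$ are positive, and they are unique by strict convexity. Define
$$z_{ij}=\sum_{j'}\frac{w_{ij'}}{b_{ij'}}+\sum_{i'}\frac{w_{i'j}}{b_{i'j}},\qquad W=\sum_{i,j}\frac{\sqrt{w_{ij}z_{ij}}}{b_{ij}} .$$

Fix $0<\delta\le1/(4d_X+4d_Y)$. Each row with $s_i>0$ is estimated as follows.

1. Alice makes a query with $a^2=\delta s_iN'$ and $\ell=0$. Call the answer $g$.
2. Bob sends $r=\min\{1/2,(\|g\|-N^{-1/3})_+\}$, rounded down to a multiple of $1/N$.
3. Alice makes a query with $a^2=(1-\delta)s_iN'/(1-r^2)$ and $\ell=ra$. Bob uses $v=g/\|g\|$ and obtains $g'$. His row estimate is $\delta g+(1-\delta)g'$.

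Columns with $t_j>0$ are treated symmetrically. Alice reports her column estimates, clipped to $[-N,N]$, to precision $N^{-2}$. Whatever the replies, the values of $a^2-\ell^2$ sum to $N'$, so at most $k$ bits are sent. Running these procedures in parallel takes five messages.

Bob forms $\bar c_{ij}$ by averaging the row and column estimates with weights $s_i/b_{ij}$ and $t_j/b_{ij}$. With $[x]_\delta$ denoting $x$ clipped to $[-\delta,\delta]$, he outputs
$$\hat c_{ij}=\bar c_{ij}-\epsilon_{ij}[\bar c_{ij}]_\delta,\qquad\epsilon_{ij}=\sqrt{\frac{(1-4\delta)z_{ij}}{Nw_{ij}}} . \tag{11}$$

**Theorem 3.** *For all $d_X,d_Y,\Sigma_X,\Sigma_Y$,*
$$R_k^{\leftrightarrow}=\frac VN-\frac{2W+o(1)}{N^{3/2}} .$$
*The two-stage estimator attains this expansion when $\delta\to0$ sufficiently slowly.*

**Corollary 1.** *If $\Sigma_X=\Sigma_Y=I_d$, and in particular in the scalar case, then*
$$R_k^{\to}=\frac{d^3}{(\sqrt N+d+o(1))^2},\qquad R_k^{\leftrightarrow}=\frac{d^3}{(\sqrt N+\sqrt2\,d+o(1))^2},$$
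*and one reply of $O(\log k)$ bits from Bob suffices for the latter. If $d_Y=1$ and $\Sigma_X$ is arbitrary, then $V=d_X$ and $W=\sum_i\sqrt{\lambda_i(\lambda_i+d_X)}$.*

*Proof.* In the first case every allocation has $\sum_{i,j}(s_i+t_j)=d$. By convexity, $s_i=1/d$ and $t_j=0$ is optimal, which gives $V=d^3$ and $W=\sqrt2\,d^4$. In the second case $s_i+t_1\le1$, so $t_1=1$ is optimal. $\square$

### 4.2 Proof of the upper bound in Theorem 3

Constants in this subsection may depend on $\delta$. Put
$$m_{ij}=\min\{|c_{ij}|,\delta\},\qquad p_i=\sum_jm_{ij}^2,\qquad q_j=\sum_im_{ij}^2,$$
so that $p_i,q_j\le\delta\le1/4$.

Except with negligible probability, $\|g-C_{i\cdot}\|\le N^{-1/3}/2$. On this event either $r=0$ or $\langle C_{i\cdot},v\rangle\ge r+N^{-1/3}/2$, so Lemma 3 applies to the second query. On the same event $r\ge\sqrt{p_i}-2N^{-1/3}$. Hence
$$\mathbb Er^2\ge(1-\delta)p_i-O(N^{-2/3}).$$
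The ideal row estimate is unbiased, and its $j$th entry has variance
$$\frac{(1-\|C_{\cdot j}\|^2)\,(1-(1-\delta)\mathbb Er^2)}{s_iN'} .$$
The column estimate is independent of it and satisfies the symmetric formula. It follows that $\bar c_{ij}$ is unbiased, with
$$\operatorname{Var}\bar c_{ij}\le\frac{1-(1-3\delta)(p_i+q_j)+O(N^{-2/3})}{Nb_{ij}} . \tag{12}$$
By the definition of $z_{ij}$,
$$\sum_{i,j}\frac{w_{ij}}{b_{ij}}(p_i+q_j)=\sum_{i,j}z_{ij}m_{ij}^2. \tag{13}$$

Suppose first that all $|c_{ij}|<\delta/2$. The clipping in (11) is inactive except with negligible probability. Up to a negligible term, the risk is therefore
$$\sum_{i,j}w_{ij}\big[(1-\epsilon_{ij})^2\operatorname{Var}\bar c_{ij}+\epsilon_{ij}^2m_{ij}^2\big].$$
For large $N$ we have $(1-\epsilon_{ij})^2(1-3\delta)\ge1-4\delta$. By (12) and (13), the terms involving $C$ then have a nonpositive sum, and the risk is at most
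$$\frac1N\sum_{i,j}\frac{w_{ij}}{b_{ij}}(1-\epsilon_{ij})^2+O(N^{-5/3})=\frac VN-\frac{2\sqrt{1-4\delta}\,W}{N^{3/2}}+O(N^{-5/3}). \tag{14}$$

Suppose next that some $|c_{ij}|\ge\delta/2$. The map in (11) is $1$-Lipschitz, so it does not increase the variance. The absolute bias of each entry is at most $\epsilon_{ij}(m_{ij}+O(N^{-1/2}))$. The risk is thus at most
$$\frac1N\Big(V-\delta\sum_{i,j}z_{ij}m_{ij}^2+O(N^{-1/2})\Big).$$
The sum is bounded away from zero, so this is smaller than (14) for large $N$. Hence (14) holds uniformly in $C$, and we let $\delta\to0$. $\square$

### 4.3 Proof of the lower bound in Theorem 3

For $\|C\|_{\rm op}<1$, define
$$M^{ij}(C)=(I-CC^T)^{1/2}E^{ij}(I-C^TC)^{1/2}.$$

**Proposition 1.** *Let $\kappa_{ij}\ge0$ have all row and column sums at most $V$. Every interactive $k$-bit protocol of bounded length on finitely many samples satisfies*
$$\sum_{i,j}\kappa_{ij}\,\mathrm I\big(C;M^{ij}(C)\big)\le VN .$$

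*Proof.* See Appendix A.3. $\square$

Take $\kappa_{ij}=w_{ij}/b_{ij}^2$. Moving the minimizer in (10) toward the vertex $s_i=1$ changes the objective at rate $V-\sum_j\kappa_{ij}$, which must be nonnegative. The same holds for columns, so the proposition applies.

Let the $c_{ij}$ be independent with densities $\pi_{\sigma_{ij}}$, where $\sigma_{ij}^2=\sqrt{\kappa_{ij}/(Nz_{ij})}$. Then
$$\sum_{i,j}z_{ij}\sigma_{ij}^2=W/\sqrt N,\qquad\sum_{i,j}\kappa_{ij}\sigma_{ij}^{-2}=W\sqrt N .$$
On the support of this prior $\pi$,
$$(M^{ij})_{ij}=1-\tfrac12\|C_{i\cdot}\|^2-\tfrac12\|C_{\cdot j}\|^2+O(\|C\|_F^4),$$
$$\operatorname{div}(\pi M^{ij})/\pi=\partial_{ij}\ln\pi+O\big(\|C\|_F^2\,\|\nabla\ln\pi\|+\|C\|_F\big).$$
By (7), the last error term has $L^2$ norm $O(N^{-1/4})$. By (6), the divergence term therefore has second moment $\sigma_{ij}^{-2}+O(1)$.

Take square roots in (2), multiply by $w_{ij}/b_{ij}=\sqrt{w_{ij}\kappa_{ij}}$, and sum. Cauchy–Schwarz and Proposition 1 give
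$$R_k^{\leftrightarrow}\ge\frac{\big(V-\frac{W}{2\sqrt N}-O(1/N)\big)^2}{VN+W\sqrt N+O(1)}=\frac VN-\frac{2W}{N^{3/2}}-O(N^{-2}).\qquad\square$$

## 5 Conclusions

We have determined the first two terms of the minimax risk for Gaussian correlation estimation, with and without interaction. The second term is governed by correlations of size $k^{-1/4}$. Such correlations reduce the noise in Bob's selected sample, and they also make his data useful as side information. A one-way protocol benefits from the first effect, but using the second at this order requires feedback.

Two finer questions remain open. We have not determined the logarithmic term for one-way protocols in higher dimensions, nor the order of the third term for interactive protocols.

## A Appendix

### A.1 Reduction to finite protocols

Stop the protocol after $D$ bits. This changes its run with probability at most $k/D$, and the loss is bounded. The stopped protocol is described by finitely many bounded functions of $\omega$ and one party's samples, namely the next-bit functions and Bob's output functions.

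Replace each party's samples beyond the $n$th by independent ones drawn from the shared randomness. By martingale convergence, each of these functions changes by $o(1)$ in $L^1$ as $n\to\infty$. This is uniform in $C$, because the marginals do not depend on $C$. Choosing $D$ and then $n$ large increases the risk and the expected length by arbitrarily small amounts. One-way protocols remain one-way.

### A.2 Proof of Lemma 1

Let $\mathcal L=\Delta-x\cdot\nabla$. We use the standard identities [12]
$$T_tT_r=T_{tr},\quad\nabla T_r=rT_r\nabla,\quad r\partial_rT_r=-\mathcal LT_r,\quad\int f\mathcal Lg\,d\gamma=-\int\langle\nabla f,\nabla g\rangle\,d\gamma .$$
For $r<1$, the function $f_r$ is positive and has bounded derivatives of all orders.

*Part 1.* For $t<1$, Cauchy–Schwarz gives
$$\|\nabla_if_{tr}\|^2=t^2\|T_t\nabla_if_r\|^2\le t^2f_{tr}\,T_t\big(\|\nabla_if_r\|^2/f_r\big).$$
Divide by $f_{tr}$ and integrate to obtain $A_i(tr)\le A_i(r)$.

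*Part 2.* The relative entropy of $\mathbf X_r$ with respect to $\gamma$ is $H+\mathbb E\ln f_r(\mathbf X_r)$. It vanishes at $r=0$, and by de Bruijn's identity its derivative is $rA(r)$. The inequality holds because $f_r\le1$.

*Part 3.* Let $\phi$ be smooth and compactly supported. For $\rho\le r<1$, put
$$g_r(x)=\mathbb E\,\phi\big(xC/r+\mathbf Z'(I-C^TC/r^2)^{1/2}\big),$$
where $\mathbf Z'$ is standard Gaussian. Define the $n\times d_Y$ matrix $h_r(x)$ in the same way, with $\nabla\phi$ in place of $\phi$. At $x=\mathbf X_r$ the argument of $\phi$ has the law of $\mathbf Y$. Also $g_r=T_{\rho/r}g_\rho$ and $\nabla g_r=h_rC^T/r$.

Let $\zeta\in\mathbb R^{d_Y}$ have entries $\zeta_l=\partial\,\mathbb E\phi(\mathbf Y)/\partial c_{il}$. We can write $\mathbb E\phi(\mathbf Y)=e^H\mathbb E[f_r(\mathbf X')\phi(\mathbf Y')]$, where $\mathbf X',\mathbf Y'$ are unconditioned samples with cross-covariance $C/r$. Differentiating a Gaussian expectation in a cross-covariance produces the corresponding mixed derivative. Hence
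$$\zeta=r^{-1}\,\mathbb E\big[h_r(\mathbf X_r)^T\,\nabla_i\ln f_r(\mathbf X_r)\big]$$
for $r>\rho$, and by continuity for $r=\rho$. With $B_r=\mathbb E[h_r(\mathbf X_r)^Th_r(\mathbf X_r)]$, Cauchy–Schwarz yields
$$\zeta\zeta^T\preceq A_i(r)B_r. \tag{15}$$
If $A_i(\rho)=0$, then $\zeta=0$ for every $\phi$ and we are done. Assume otherwise.

The semigroup identities give
$$-\frac d{dr}\mathbb Eg_r(\mathbf X_r)^2=\frac2r\,\mathbb E\|\nabla g_r(\mathbf X_r)\|^2=\frac2{r^3}\operatorname{tr}(C^TCB_r).$$
Bessel's inequality $\mathbb E\psi(\mathbf Z')^2\ge(\mathbb E\psi)^2+\|\mathbb E\nabla\psi\|^2$, applied given $\mathbf X_\rho$, gives
$$\mathbb E\phi(\mathbf Y)^2\ge\mathbb Eg_\rho(\mathbf X_\rho)^2+\operatorname{tr}\big((I-C^TC/\rho^2)B_\rho\big).$$
Write $\bar A=\mathbb E[A_i(\xi)\mid\rho]$. Combining these two displays with (15),
$$\mathbb E\phi(\mathbf Y)^2\ge\|C\zeta\|^2\int_\rho^1\frac{2\,dr}{r^3A_i(r)}+\frac{\|\zeta\|^2-\|C\zeta\|^2/\rho^2}{A_i(\rho)}\ge\frac{\zeta^T(I-C^TC)\zeta}{\bar A}.$$
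The last step uses $A_i(\rho)\le\bar A$ and Jensen's inequality, which bounds the integral below by $(1-\rho^2)/(\rho^2\bar A)$. It follows that
$$\zeta_j^2\le[(I-C^TC)^{-1}]_{jj}\,\bar A\ \mathbb E\phi(\mathbf Y)^2 .$$
Since $\zeta_j$ is the inner product of $\phi$ with the score, and the test functions are dense in $L^2$, the claim follows. $\square$

### A.3 Proof of Proposition 1

Fix $C$, and multiply $X$ by $(I-CC^T)^{-1/2}$ and $Y$ by $(I-C^TC)^{-1/2}$. The law $\mathsf P$ of one pair then has precision matrix
$$\begin{pmatrix}I&-B\\-B^T&I\end{pmatrix},\qquad\|B\|_{\rm op}<1 .$$
The direction $M^{ij}$ becomes $E^{ij}$, and its score is
$$S_{ij}(x,y)=(x-By)_i\,(y-B^Tx)_j+B_{ij}.$$
For $n$ pairs, $S_{ij}$ and $x^TBy$ denote the sums over the pairs.

Call a function *additive* if it has the form $u_1(x)+u_2(y)$, with $u_1,u_2$ real and measurable. Let $\mathcal Q_n$ be the set of probability measures on $n$ pairs of the form $e^{x^TBy}\alpha(dx)\beta(dy)$, with $\alpha,\beta$ locally finite measures. Put
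$$\mathcal V(\mathsf Q)=\sum_{i,j}\kappa_{ij}\inf_{u\text{ additive}}\int(S_{ij}-u)^2\,d\mathsf Q .$$
For $(\mathbf X,\mathbf Y)\sim\mathsf P^{\otimes n}$, call a random variable $U$ *admissible* if the conditional law $\mathsf Q_U$ of $(\mathbf X,\mathbf Y)$ lies in $\mathcal Q_n$ almost surely. Define
$$i_A(U)=I(U;\mathbf X\mid\mathbf Y),\qquad i_B(U)=I(U;\mathbf Y\mid\mathbf X),$$
$$\Phi(U)=\mathbb E\mathcal V(\mathsf Q_U)+2V\big(i_A(U)+i_B(U)\big).$$

**Lemma 4.** *Let $U$ be admissible with $\Phi(U)<\infty$, and split the pairs into two blocks. Then $U_1=(U,\mathbf Y_2)$ is admissible for the first block, and $U_2=(U,\mathbf X_1)$ for the second. Moreover,*
$$i_A(U)=i_A(U_1)+i_A(U_2),\quad i_B(U)=i_B(U_1)+i_B(U_2),\quad\Phi(U)\ge\Phi(U_1)+\Phi(U_2).$$

*Proof.* Finite information forces both factors $\alpha,\beta$ to have densities. Thus $\mathsf Q_U$ has a density
$$F(x_1,x_2)\,G(y_1,y_2)\,e^{x_1^TBy_1+x_2^TBy_2}.$$
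Fixing $y_2$ and integrating out $x_2$ shows that $U_1$ is admissible, and $U_2$ is symmetric. The same formula shows that $\mathbf X_2$ and $\mathbf Y_1$ are independent given $(U,\mathbf X_1,\mathbf Y_2)$. By the chain rule and the independence of the blocks,
$$i_A(U)=I(U,\mathbf Y_2;\mathbf X_1\mid\mathbf Y_1)+I(U,\mathbf X_1,\mathbf Y_1;\mathbf X_2\mid\mathbf Y_2).$$
The conditional independence removes $\mathbf Y_1$ from the last term. The identity for $i_B$ is symmetric.

Now fix a value of $U$, a score $S=S^{(1)}+S^{(2)}$, and an additive function $u_1+u_2$. Given $(\mathbf X_1,\mathbf Y_2)$, the variables $S^{(1)}-u_2$ and $S^{(2)}-u_1$ are independent. Therefore
$$\mathbb E(S-u_1-u_2)^2\ge\mathbb E\operatorname{Var}(S^{(1)}-u_2\mid\mathbf X_1,\mathbf Y_2)+\mathbb E\operatorname{Var}(S^{(2)}-u_1\mid\mathbf X_1,\mathbf Y_2).$$
For fixed $\mathbf Y_2$, the first term is the squared error of an additive approximation to $S^{(1)}$. For fixed $\mathbf X_1$, the second is such an error for $S^{(2)}$. Hence $\mathbb E\mathcal V(\mathsf Q_U)\ge\mathbb E\mathcal V(\mathsf Q_{U_1})+\mathbb E\mathcal V(\mathsf Q_{U_2})$. $\square$

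**Lemma 5.** *The set $\mathcal Q_n$ is weakly closed, and $\mathcal V$ is lower semicontinuous on it.*

*Proof.* Let $\mathsf Q_m\to\mathsf Q$. The products $\alpha_m\otimes\beta_m=e^{-x^TBy}\mathsf Q_m$ converge vaguely to a nonzero measure. Choose nonnegative $\phi_0,\psi_0\in C_c$ such that the limit gives $\phi_0\otimes\psi_0$ mass one, and normalize so that $\beta_m(\psi_0)=1$. Testing against $\phi\otimes\psi_0$ and $\phi_0\otimes\psi$ shows that $\alpha_m\to\alpha$ and $\beta_m\to\beta$ vaguely, with $\alpha(\phi_0)=\beta(\psi_0)=1$. Thus $\mathsf Q\in\mathcal Q_n$.

Fix a score $S$. Suppose that $\int(S-u_m)^2d\mathsf Q_m\le c$ along a subsequence, with $u_m$ additive. The signed measures $(S-u_m)\mathsf Q_m$ have bounded variation, so a further subsequence converges vaguely. By Cauchy–Schwarz and the Riesz theorem, the limit is $(S-u)\mathsf Q$ for some $u$ with $\int(S-u)^2d\mathsf Q\le c$. In particular, $u_m\,\alpha_m\otimes\beta_m\to u\,\alpha\otimes\beta$ vaguely.

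By Fubini's theorem, the two parts of $u_m$ are locally integrable. So for all $\phi,\psi\in C_c$,
$$\int u_m\,\big[\alpha_m(\phi_0)\phi-\alpha_m(\phi)\phi_0\big]\otimes\big[\psi-\beta_m(\psi)\psi_0\big]\,d\alpha_m\,d\beta_m=0 .$$
This identity passes to the limit, and implies that almost everywhere
$$u(x,y)=\int u(x,\cdot)\psi_0\,d\beta+\int u(\cdot,y)\phi_0\,d\alpha-\int u\,(\phi_0\otimes\psi_0)\,d\alpha\,d\beta .$$
Thus $u$ is additive, and each term of $\mathcal V$ is lower semicontinuous. $\square$

**Lemma 6.** *We have $\mathcal V(\mathsf P)=\sum\kappa_{ij}\mathbb ES_{ij}^2$. If $\mathsf Q$ is Gaussian with precision matrix $\begin{pmatrix}K&-B\\-B^T&L\end{pmatrix}$, where $K\succeq I$ and $L\succeq I$, then*
$$\mathcal V(\mathsf Q)\ge\mathcal V(\mathsf P)-V(\ln\det K+\ln\det L).$$

*Proof.* A translation changes each score by an additive function, so we may take $\mathsf Q$ centered, with density $q$. For a $d_X\times d_Y$ matrix $M$, let
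$$h_M=\frac1q\sum_{i,j}M_{ij}\,\partial_{x_i}\partial_{y_j}q=(Kx-By)^TM(Ly-B^Tx)+\langle B,M\rangle .$$
Mixed derivatives of compactly supported smooth functions integrate to zero against locally integrable additive functions. Applying this to smooth cutoffs of $q$ and using dominated convergence, $h_M$ is orthogonal to every additive function in $L^2(\mathsf Q)$. For $\mathsf Q=\mathsf P$ we have $h_{E^{ij}}=S_{ij}$, which proves the first claim.

Define self-adjoint operators on matrices by
$$\mathcal BM=BM^TB,\qquad\mathcal DM=(\ln K)M+M\ln L .$$
Then $\|\mathcal B\|<1$, $\mathcal D\succeq0$ and $e^{\mathcal D}M=KML$. Modulo additive functions,
$$h_M=x^T\big[(e^{\mathcal D}+\mathcal B)M\big]y,\qquad S_{ij}=x^T\Gamma y,\quad\text{where }\Gamma=(I+\mathcal B)E^{ij}.$$
So the residual of $S_{ij}$ is $h_M$ with $M=(e^{\mathcal D}+\mathcal B)^{-1}\Gamma$. Integration by parts gives $\int h_M\,x^T\Gamma y\,d\mathsf Q=\langle M,\Gamma\rangle$. The squared norm of the residual is therefore $\varphi(1)$, where
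$$\varphi(t)=\langle\Gamma,(e^{t\mathcal D}+\mathcal B)^{-1}\Gamma\rangle .$$

Put $G_t=\mathcal De^{t\mathcal D}(e^{t\mathcal D}+\mathcal B)^{-1}\Gamma$. Since $0\prec e^{t\mathcal D}+\mathcal B\preceq2e^{t\mathcal D}$ for $t\ge0$,
$$\varphi''(t)=2\langle G_t,(e^{t\mathcal D}+\mathcal B)^{-1}G_t\rangle-\langle G_t,e^{-t\mathcal D}G_t\rangle\ge0 .$$
Consequently
$$\varphi(1)\ge\varphi(0)+\varphi'(0)=\mathbb E_{\mathsf P}S_{ij}^2-(\ln K)_{ii}-(\ln L)_{jj}.$$
Multiply by $\kappa_{ij}$ and sum. The diagonal entries of $\ln K$ and $\ln L$ are nonnegative, so the bounds on the row and column sums finish the proof. $\square$

**Lemma 7.** *For one pair, every admissible $U$ satisfies $\Phi(U)\ge\mathcal V(\mathsf P)$.*

*Proof.* The three functionals depend only on the law of $\mathsf Q_U$. This can be any law on $\mathcal Q_1$ with barycenter $\mathsf P$. Such laws form a weakly compact set, because the fixed barycenter gives tightness and $\mathcal Q_1$ is closed.

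The functional $i_A$ is the average of the relative entropy $D(\mathsf Q\,\|\,\mathsf Q_Y\mathsf P_{X|Y})$, which is nonnegative and lower semicontinuous in $\mathsf Q$. So $i_A$ is lower semicontinuous, as are $i_B$ and, by Lemma 5, $\Phi$. We can therefore choose $U$ to minimize $\Phi$, then $i_A$ among those minimizers, and then $i_B$. The minimum of $\Phi$ is finite, since a constant $U$ is admissible.

Let $(U',X',Y')$ be an independent copy of $(U,X,Y)$, and put
$$X_\pm=\frac{X\pm X'}{\sqrt2},\qquad Y_\pm=\frac{Y\pm Y'}{\sqrt2}.$$
Adding centered residuals shows that $\Phi(U,U')\le2\Phi(U)$, while $i_A$ and $i_B$ double exactly. The rotation preserves $\mathsf P^{\otimes2}$, the class $\mathcal Q_2$, the summed scores and additivity. Apply Lemma 4 to the rotated pairs. By the successive minimality of $U$, both resulting variables have the same values of $\Phi$, $i_A$ and $i_B$ as $U$.

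This holds for either ordering of the two blocks. With $\mathcal F=(U,Y,U',Y')$, it gives the equalities of finite differential entropies
$$h(X_+\mid\mathcal F)=h(X_-\mid\mathcal F)=h(X\mid U,Y).$$
Since $h(X_+,X_-\mid\mathcal F)=2h(X\mid U,Y)$, the vectors $X_+$ and $X_-$ are independent given $\mathcal F$. So are $X$ and $X'$.

The Kac–Bernstein theorem states that independent random vectors whose sum and difference are independent are Gaussian with equal covariances (see [14]). Thus $X$ given $(U,Y)$ is Gaussian. Its covariance agrees almost surely with that of an independent copy, so it is a constant matrix $K^{-1}$, which is nonsingular because $i_A(U)<\infty$. In the same way, $Y$ given $(U,X)$ is Gaussian with a constant covariance $L^{-1}$.

These conditional laws determine the two factors of $\mathsf Q_U$. Hence $\mathsf Q_U$ is Gaussian with a precision matrix as in Lemma 6. Its covariance is constant, so it is at most that of $\mathsf P$, which gives $K\succeq I$ and $L\succeq I$. Finally, $2i_A(U)=\ln\det K$ and $2i_B(U)=\ln\det L$. Lemma 6 now gives $\Phi(U)\ge\mathcal V(\mathsf P)$. $\square$

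To prove the proposition, let $U$ consist of $\omega$ and the transcript. Given $\omega$, the inputs producing any one transcript form a product set, so $U$ is admissible. Bob's bits are determined by $\omega$, $\mathbf Y$ and the past. Hence $i_A(U)$ is at most $\ln2$ times the expected number of bits sent by Alice. With the symmetric bound, $i_A(U)+i_B(U)\le N/2$.

Lemmas 4 and 7 give $\Phi(U)\ge n\mathcal V(\mathsf P)$ by induction on $n$. The score of Bob's observations is $\mathbb E[S_{ij}\mid U,\mathbf Y]$, which is additive for each value of $U$. Therefore
$$\begin{aligned}\sum_{i,j}\kappa_{ij}\,\mathrm I(C;M^{ij})&=\sum_{i,j}\kappa_{ij}\big(\mathbb ES_{ij}^2-\mathbb E\operatorname{Var}(S_{ij}\mid U,\mathbf Y)\big)\\&\le n\mathcal V(\mathsf P)-\mathbb E\mathcal V(\mathsf Q_U)\\&\le2V\big(i_A(U)+i_B(U)\big)\le VN.\qquad\square\end{aligned}$$
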